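\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sos}{\sqsubseteq}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
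\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{On the Estimation of Moment Tensors of Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends Isserlis's plug-in estimator of moment tensors from Gaussian data to Gibbs measures that satisfy a Poincar\'e inequality and whose non-quadratic interactions are local. The class is nonparametric, allows dense unknown quadratic interactions, and contains high-temperature Ising models with arbitrary external fields. For every fixed order $p$, a polynomial-time estimator attains operator norm error $\varepsilon$ from $O(d/\varepsilon^2+\varepsilon^{-C})$ samples in dimension $d$, whereas the sample moment tensor needs order $d^{p/2}$ samples. The term $d/\varepsilon^2$ is optimal for even $p$. For sub-Gaussian densities in the class, $d$ can be replaced by an effective dimension.
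\end{abstract}

\section{Introduction}\label{sec:intro}

This paper shows that the moment tensors of a large class of non-Gaussian distributions can be estimated consistently in operator norm, in polynomial time, from as few samples as are needed for the covariance matrix. For Gaussian data in $\R^d$, Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} proved that inserting the sample covariance into Isserlis's formula lowers the sample complexity at order $p$ from $d^{p/2}$ to $d$. They raised the question of estimators of this type for other distributions \cite[Remark 3.3]{ACS}. Outside the Gaussian family Isserlis's formula generally fails, and the plug-in estimator has a bias that does not decrease with the sample size. We remove this bias with a semidefinite program. The corrected estimator needs a number of samples linear in $d$, uses no knowledge of the interactions or of their graph, and coincides with Isserlis's estimator with high probability when the data are Gaussian.

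For sub-Gaussian data, the sample moment tensor based on $N$ observations has worst-case error of order $\sqrt{d/N}+d^{p/2}/N$; see \cite{ACSsharp} for the sharp dimension-free form. The second term can be avoided by truncating separately in each direction \cite{Mendelson}. Tang, Han and Zhang \cite{THZ} showed that the minimax rate is $\sqrt{d/N}$, using an estimator with exponentially many constraints. They conjecture that no efficient estimator is consistent over all sub-Gaussian laws when $N\ll d^{p/2}$, so some structure is expected to be necessary. One such structure is decay of the cumulants along a known ordering of the coordinates \cite{TZHW}. The cumulants considered here need not have any such decay. Fitting the whole distribution is also too expensive: learning a dense Ising model in total variation takes order $d^2$ samples \cite{DMR}. To our knowledge, no polynomial-time estimator with linear sample complexity was known for these models at any order $p\ge3$.

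Our main tool is a structure result for cumulants, Proposition~\ref{prop:structure}. It implies that the failure of Isserlis's formula is confined to directions that correlate with individual coordinates. In this respect it is related to central limit theorems for linear statistics of spin systems \cite{LDM,FXZ}. For estimation, however, the property must be imposed on the estimator through a tractable constraint, and so we prove it with a sum-of-squares certificate. Certificates for upper bounds on moments were obtained from the Poincar\'e inequality in \cite{KSS} and for all sub-Gaussian laws in \cite{DHPT}. Our proof uses the Helffer--Sj\"ostrand representation \cite{HS}, which was applied to Gaussian limits in \cite{NS}. It also uses the idea of controlling a Stein kernel by a second application of the Poincar\'e inequality \cite{Chatterjee}, and the Schur complement with respect to the expectation, as in \cite{Bourgain}. Ising models are reduced to densities by the Hubbard--Stratonovich transform, as in \cite{BB}. The form of the estimator follows the Dantzig selector \cite{CT}.

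\section{Preliminaries}\label{sec:prelim}

We write $|v|$ for the Euclidean norm of a vector and $|v|_q$ for its $\ell^q$ norm. A tensor $K$ of order $k$ on $\R^d$ is identified with its multilinear form, and its operator norm is
\[
\|K\|:=\sup_{|v_1|=\cdots=|v_k|=1}|K(v_1,\dots,v_k)|.
\]
For symmetric $K$ the supremum may be restricted to $v_1=\cdots=v_k$ \cite{Banach}. The Frobenius norm is $\|K\|_F$, and $\|K\|_{\max}$ is the largest absolute value of an entry. For a symmetric matrix $S$, we set $K[S](v_1,\dots,v_k):=K(Sv_1,\dots,Sv_k)$.

Let $X$ be a random vector in $\R^d$ with cumulant tensors $\kappa_k$ and covariance $\Sigma=\kappa_2$. Its central moment tensor $T:=\E(X-\E X)^{\otimes p}$ is given by
\begin{equation}\label{eq:momcum}
T_{\ell_1,\dots,\ell_p}=\sum_{\pi\in\Pi_p}\ \prod_{\beta\in\pi}(\kappa_{|\beta|})_{(\ell_j)_{j\in\beta}},
\end{equation}
where $\Pi_p$ is the set of partitions of $\{1,\dots,p\}$ without singletons. Isserlis's formula is the special case in which $\kappa_k=0$ for all $k\ge3$.

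For $L\ge1$, let $\cP_L$ be the class of laws of either of the following two types.
\begin{itemize}
\item[(A)] \emph{Densities.} $X$ has density $e^{-V}$, where $V$ is smooth with bounded Hessian, and for all $x\in\R^d$ and all smooth $f$,
\[
\nabla^2V(x)\succeq-LI,\qquad \max_i\sum_{j,k}|\partial_{ijk}V(x)|\le L,\qquad \Var f(X)\le L\,\E|\nabla f(X)|^2 .
\]
In this case we put $r:=\max\{1,\Tr\Sigma\}$. No constant below depends on the upper bound for the Hessian.
\item[(B)] \emph{Ising models.} $X$ takes values in $\{\pm1\}^d$ with probabilities proportional to $\exp(\frac12x^\top Jx+\langle h,x\rangle)$, where $J$ is symmetric and $h\in\R^d$ is arbitrary, and for all $f$,
\[
\|J\|\le L,\qquad \max_i\|(JX)_i-\E(JX)_i\|_{\psi_2}\le L,\qquad \Var f(X)\le L\sum_i\E\big(f(X^{(i)})-f(X)\big)^2 .
\]
Here $x^{(i)}$ is $x$ with its $i$th sign flipped, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. In this case we put $r:=d$.
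\end{itemize}
In both cases $\|\Sigma\|\le4L$. In case (A) with $\|\Sigma\|=1$, the number $r$ is the effective dimension $\Tr\Sigma/\|\Sigma\|$ used in \cite{ACS,KL}.

The condition on third derivatives is our locality assumption. It involves no smallness and does not restrict the quadratic part of $V$. Type (A) contains every nondegenerate Gaussian law with $\|\Sigma\|\le L$. It also contains, for suitable $L$, every uniformly convex potential that is a quadratic form plus interactions with bounded second and third derivatives on a graph of bounded degree. One example is
\begin{equation}\label{eq:GP}
V(x)=\tfrac12x^\top C_0^{-1}x+\sum_i\varphi_i(x_i),\qquad 0\prec C_0\preceq I,\quad 0\le\varphi_i''\le L,\quad|\varphi_i'''|\le L,
\end{equation}
which covers the posterior in logistic Gaussian process classification. Type (B) contains every Ising model with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\gamma$, with $L$ depending only on $\gamma>0$. Indeed, the Poincar\'e inequality is proved in \cite{BB,EKZ}. The $\psi_2$ bound holds because, once $J$ is shifted to have spectrum in $[\gamma/2,1-\gamma/2]$, the vector $Y$ in \eqref{eq:HStransform} is strongly log-concave. This covers the Sherrington--Kirkpatrick model at inverse temperature below $1/4$. Type (B) also contains all models with bounded row sums $\sum_j|J_{ij}|$ whose continuous-time Glauber dynamics has a spectral gap of order one.

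For quartic forms $F,F'$ in a variable $z\in\R^d$, we write $F\sos F'$ if $F'-F$ is a sum of squares of quadratic forms. These sums form a closed convex cone, so $\sos$ is preserved by taking expectations. For a matrix $A$, let
\[
\Phi(A):=\|AA^\top\|_F^2=\|A^\top A\|_F^2 .
\]
If $A(z)$ is a matrix that is linear in $z$, with deterministic or bounded random coefficients, define
\[
[A]:=\min\big\{M\ge0:\ \E\,\Phi(A(z))\sos M^4|z|_4^4\big\}.
\]
This quantity is finite, because of the identity
\begin{equation}\label{eq:amgm}
a_1^4+a_2^4+a_3^4+a_4^4\pm4a_1a_2a_3a_4=(a_1^2-a_2^2)^2+(a_3^2-a_4^2)^2+2(a_1a_2\pm a_3a_4)^2,
\end{equation}
and it is a seminorm by Lemma~\ref{lem:sos}. For deterministic $A$ we have $\|A(z)\|\le[A]\,|z|_4$, and we put $\|A\|_{2\to F}:=\sup_{|z|=1}\|A(z)\|_F$.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ depend only on $L$ and on the order of the tensors.

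\section{Main results}\label{sec:main}

Subsection~\ref{ssec:estimator} defines the estimator and gives upper and lower error bounds. Subsection~\ref{ssec:structure} states the two propositions on which the upper bound rests.

\subsection{The corrected Isserlis estimator}\label{ssec:estimator}

Fix $p\ge3$ and let $X_1,\dots,X_{3N}$ be independent copies of $X$. Let $\overline\kappa_k$ be the cumulant tensors of the empirical distribution of $X_1,\dots,X_N$. From the remaining observations, form
\[
\hS:=\frac1{2N}\sum_{i=1}^N(X_{N+i}-X_{2N+i})(X_{N+i}-X_{2N+i})^\top .
\]
For a symmetric matrix $S$, a number $t\in(0,1]$ and a symmetric tensor $K$ of order $k\ge3$, define
\begin{equation}\label{eq:gauge}
\cN_{S,t}(K):=\inf\big\{t[B]+\|\Gamma\|_{2\to F}\big\}.
\end{equation}
The infimum is over all linear maps $B,\Gamma:\R^d\to\R^{d\times d^{k-2}}$ such that
\begin{equation}\label{eq:rep}
K(u,v,\dots,v)=v^\top\big(B(Su)+\Gamma(u)\big)v^{\otimes(k-2)}\qquad\text{for all }u,v\in\R^d .
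\end{equation}
This is a norm on symmetric tensors. Take $t:=N^{-1/(16p)}$, put $\hk_2:=\hS$, and for $3\le k\le p$ let
\begin{equation}\label{eq:program}
\hk_k\in\operatorname{argmin}\Big\{\cN_{\hS,t}(K):\ K\text{ symmetric},\ \big\|(K-\overline\kappa_k)[\hS]\big\|_{\max}\le N^{-1/4}\Big\}.
\end{equation}
The \emph{corrected Isserlis estimator} $\widehat T_C$ is obtained by replacing each $\kappa_k$ in \eqref{eq:momcum} with $\hk_k$. The pairings in \eqref{eq:momcum} contribute Isserlis's estimator based on $\hS$, and the other partitions contribute the correction. The construction depends neither on $L$ nor on the type of the law.

\begin{theorem}\label{thm:main}
Let $p\ge3$, let the law of $X$ belong to $\cP_L$, and let $N\ge r$. Conditionally on any value of $\hS$ with $\|\hS-\Sigma\|\le1$, with probability at least $1-C/N$,
\[
\|\widehat T_C-T\|+\max_{3\le k\le p}\|\hk_k-\kappa_k\|\ \lesssim\ \|\hS-\Sigma\|+N^{-c}.
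\]
If $X$ is Gaussian, then on the same event $\hk_k=0$ for $3\le k\le p$, so that $\widehat T_C$ is Isserlis's estimator.
\end{theorem}

\begin{proof}
Condition on $\hS=S$ and put $\eta:=\|S-\Sigma\|\le1$, so that $\|S\|\le4L+1$. By Proposition~\ref{prop:max}, with probability at least $1-C/N$ each $\kappa_k$ is feasible in \eqref{eq:program}. We work on this event. In the Gaussian case $\kappa_k=0$ is then the unique minimizer.

Let $B$ and $B_t$ be the maps of Proposition~\ref{prop:structure}. We can write
\[
B(\Sigma u)=B_t(Su)+\Gamma(u),\qquad\Gamma(u):=(B-B_t)(Su)+B\big((\Sigma-S)u\big).
\]
Hence $\cN_{S,t}(\kappa_k)\lesssim t^\alpha+\eta$. By optimality of $\hk_k$ and feasibility of both tensors,
\[
\cN_{S,t}(\hk_k-\kappa_k)\le2\cN_{S,t}(\kappa_k),\qquad\|(\hk_k-\kappa_k)[S]\|_{\max}\le2N^{-1/4}.
\]
Proposition~\ref{prop:compare} now gives
\[
\|\hk_k-\kappa_k\|\lesssim\eta+t^\alpha+t^{-2p}N^{-1/4}=\eta+N^{-\alpha/(16p)}+N^{-1/8}.
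\]
Proposition~\ref{prop:structure} also shows that $\|\kappa_k\|\lesssim1$, and so $\|\hk_k\|\lesssim1$. The operator norm of an outer product of tensors is the product of their operator norms. Replacing the factors in \eqref{eq:momcum} one at a time therefore gives the same bound for $\|\widehat T_C-T\|$, with $c=\alpha/(16p)$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $p\ge3$ and let the law of $X$ belong to $\cP_L$.

\smallskip
\noindent(i) If $N\ge Cd$, then with probability at least $1-C/N-2e^{-c\sqrt d}$,
\[
\|\widehat T_C-T\|\lesssim\sqrt{\frac dN}+N^{-c}.
\]
(ii) Suppose in addition that $\|\langle X-\E X,u\rangle\|_{\psi_2}\le L\,(u^\top\Sigma u)^{1/2}$ for all $u$. If $N\ge Cr$, then with probability at least $1-C/N-e^{-r}$,
\[
\|\widehat T_C-T\|\lesssim\sqrt{\frac rN}+N^{-c}.
\]
\end{corollary}

\begin{proof}
The matrix $\hS$ is the sample covariance of the independent centered vectors $W_i:=(X_{N+i}-X_{2N+i})/\sqrt2$, which have covariance $\Sigma$.

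(i) Theorem 1 of \cite{ALPT} states the following for $N\ge d$ and $\psi,K\ge1$. If the unit marginals of the $W_i$ have $\psi_1$ norm at most $\psi$, and $\max_i|W_i|\le K(Nd)^{1/4}$ with probability at least $1-e^{-\sqrt d}$, then $\|\hS-\Sigma\|\le C(\psi+K)^2\sqrt{d/N}$ with probability at least $1-2e^{-c\sqrt d}$. In case (A), both hypotheses hold with $\psi,K\lesssim1$, since the Poincar\'e inequality gives exponential concentration of Lipschitz functions. In case (B), $|W_i|\le\sqrt{2d}$, and the $\psi_1$ bound follows from Lemma~\ref{lem:transform} and Jensen's inequality, because $X=\E[J^{-1}Y\mid X]$.

(ii) The sub-Gaussian covariance bound \cite[Theorem 9]{KL} gives, with probability at least $1-e^{-r}$,
\[
\|\hS-\Sigma\|\lesssim\sqrt{\frac{\|\Sigma\|\Tr\Sigma}{N}}+\frac{\Tr\Sigma}{N}+\|\Sigma\|\Big(\sqrt{\frac rN}+\frac rN\Big)\lesssim\sqrt{\frac rN}.
\]
In both parts the claim now follows from Theorem~\ref{thm:main}.
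\end{proof}

\begin{remark}
By Corollary~\ref{cor:rates}, error $\varepsilon\le1$ is reached with
\[
N=O\big(d/\varepsilon^2+\varepsilon^{-C}\big)
\]
samples, and with $r$ in place of $d$ under the hypothesis of (ii). That hypothesis holds for \eqref{eq:GP} after enlarging $L$, since there $C_0^{-1}\preceq\nabla^2V\preceq(1+L)C_0^{-1}$. Neither estimator studied in \cite{ACS} has this guarantee on $\cP_L$. For centered $X$ and even $p$, the sample moment tensor has norm at least $|X_1|^p/N$, so its expected error is at least $(\Tr\Sigma)^{p/2}/N-C$. Isserlis's estimator is inconsistent already for independent signs.
\end{remark}

\begin{remark}\label{rem:sdp}
Problem \eqref{eq:program} is a semidefinite program of size $d^{O(p)}$. Only the constraint $[B]\le M$ needs explanation. Write $B(z)=\sum_iz_iB_i$ and stack $B_1,\dots,B_d$ vertically into a matrix $\mathbf b$. For a symmetric matrix $\mathbf P$ with $d\times d$ blocks $P_{ij}$, let $P(z):=\sum_{i,j}z_iz_jP_{ij}$, and let $\widetilde{\mathbf P}$ be the matrix whose $(i,j)$th column is $\operatorname{vec}P_{ij}$. Then $[B]\le M$ if and only if there are $\mathbf P$ and $\mathbf G$ with
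\[
\begin{pmatrix}\mathbf P&\mathbf b\\\mathbf b^\top&MI\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\mathbf G&\widetilde{\mathbf P}^\top\\\widetilde{\mathbf P}&MI\end{pmatrix}\succeq0,\qquad
(z\otimes z)^\top\mathbf G\,(z\otimes z)\equiv M|z|_4^4 .
\]
We may assume $M>0$. For necessity, take $\mathbf P=\mathbf b\mathbf b^\top/M$. For sufficiency, the first condition gives $MP(z)=\widetilde B(z)\widetilde B(z)^\top$, where $\widetilde B$ is $B$ with additional columns. By Lemma~\ref{lem:sos}(a) and the other two conditions, $\Phi(B(z))\sos M^2\|P(z)\|_F^2\sos M^4|z|_4^4$.

The error bound in Theorem~\ref{thm:main} is unaffected if the objective and the constraint in \eqref{eq:program} are met only up to an additive error $1/N$. It is therefore attained in time polynomial in $N$ and $d^p$.
\end{remark}

The first term in Corollary~\ref{cor:rates}(i) cannot be improved, for either type of law, even with unlimited computation.

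\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,d_0$ with the following property. Let $p$ be even and $N\ge d\ge d_0$. For every estimator $\widehat T$ based on $3N$ samples, there is a law in $\cP_{L_0}$ under which
\[
\mathbb P\Big(\|\widehat T-T\|\ge c\sqrt{d/N}\Big)\ge\frac12 .
\]
The law can be taken to be Gaussian, and it can also be taken to be an Ising model.
\end{theorem}

\begin{proof}
Let $\mu_0$ be the standard Gaussian law or the uniform law on $\{\pm1\}^d$. For $v\in\{\pm d^{-1/2}\}^d$, put $m_v(x):=\langle v,x\rangle$ and $d\mu_v\propto e^{\theta m_v^2}d\mu_0$, where $0<\theta\le1/8$. These laws are centered and belong to $\cP_{L_0}$. Since $\E_{\mu_0}e^{m_v^2/4}\le\sqrt2$, Taylor expansion in $\theta$ gives, uniformly in $u,v\in\{\pm d^{-1/2}\}^d$,
\[
\mathrm{KL}(\mu_v\,\|\,\mu_0)\lesssim\theta^2,\qquad
\E_{\mu_v}m_u^p=\E_{\mu_0}m_u^p+\theta\Cov_{\mu_0}(m_u^p,m_v^2)+O(\theta^2).
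\]
By sign and permutation symmetry, $\Cov_{\mu_0}(m_u^p,x_ix_j)=au_iu_j$ for $i\ne j$, with $a$ independent of $u,i,j$. To bound $a$, take $u$ with positive entries and expand $m_u^px_ix_j$ in monomials. Every monomial has nonnegative mean. Keeping the terms of $m_u^p$ that are linear in both $x_i$ and $x_j$ gives $a\ge p(p-1)(1-2/d)^{p/2-1}\gtrsim1$. Moreover, $\Cov_{\mu_0}(m_u^p,m_v^2)$ equals $a\langle u,v\rangle^2$ plus a quantity that does not depend on $v$.

By Hoeffding's inequality there are $e^{c_0d}$ vectors $v$, with $c_0>0$ absolute, whose pairwise inner products are at most $1/2$ in absolute value. For two of them, evaluating the moment tensors at $v^{\otimes p}$ gives
\[
\|T(\mu_v)-T(\mu_{v'})\|\ge\tfrac34a\theta-O(\theta^2).
\]
Take $\theta$ to be a small multiple of $\sqrt{d/N}$ and apply Fano's inequality.
\end{proof}

\begin{remark}
For even $p$ and $L\ge L_0$, the two bounds show that $\widehat T_C$ has the optimal sample complexity $d/\varepsilon^2$ whenever $d^{-c}\le\varepsilon\le c$. The exponent $c$ given by our proof is small and depends on $p$ and $L$. We do not determine the best polynomial-time rate at finer accuracies, where the term $N^{-c}$ dominates.
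\end{remark}

\subsection{Structure of the cumulant tensors}\label{ssec:structure}

The first proposition says that the two quantities in \eqref{eq:program}, both of which are tractable, together control the operator norm. Section~\ref{sec:compare} gives its proof.

\begin{proposition}\label{prop:compare}
For every symmetric matrix $S$, every $t\in(0,1]$ and every symmetric tensor $K$ of order $k\ge3$,
\[
\|K\|\le k\,(1+\|S\|)^{1/2}\,\cN_{S,t}(K)+t^{-2k}\|K[S]\|_{\max}.
\]
\end{proposition}

The second proposition shows that $\cN_{\Sigma,t}(\kappa_k)\to0$ as $t\to0$, uniformly in the dimension, although $\|\kappa_k\|$ may be of order one. Its proof occupies Section~\ref{sec:structure}.

\begin{proposition}\label{prop:structure}
There is $\alpha\in(0,1)$, depending only on $L$, with the following property. Let the law of $X$ belong to $\cP_L$ and let $k\ge3$. There is a linear map $B:\R^d\to\R^{d\times d^{k-2}}$ with $\|B\|_{2\to F}\lesssim1$ such that
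\[
\kappa_k(u,v,\dots,v)=v^\top B(\Sigma u)\,v^{\otimes(k-2)}\qquad\text{for all }u,v\in\R^d .
\]
Moreover, for each $t\in(0,1]$ there is a linear map $B_t$ with
\[
t[B_t]+\|B-B_t\|_{2\to F}\lesssim t^\alpha .
\]
\end{proposition}

\section{Proof of Proposition \ref{prop:compare}}\label{sec:compare}

Fix a unit vector $v$. Let $w$ be its Euclidean projection onto the polyhedron $\{x:|Sx|_\infty\le t^2\}$. The optimality conditions give $v-w=Sa$, where $a_i\ne0$ only if $(Sw)_i=t^2\operatorname{sign}(a_i)$. Thus $\langle Sa,w\rangle=t^2|a|_1$, and
\[
1=|Sa|^2+|w|^2+2t^2|a|_1 .
\]
In particular $|Sa|\le1$, $|w|\le1$ and $|a|_1\le t^{-2}$. It follows that
\[
|K(Sa,\dots,Sa)|\le t^{-2k}\|K[S]\|_{\max},\qquad |Sw|_4\le|Sw|_\infty^{1/2}|Sw|^{1/2}\le t\|S\|^{1/2}.
\]
For $\theta\in[0,1]$, the vector $v_\theta:=Sa+\theta w$ is a convex combination of $Sa$ and $v$, so $|v_\theta|\le1$. If $B$ and $\Gamma$ satisfy \eqref{eq:rep}, then by symmetry of $K$,
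\begin{align*}
|K(v,\dots,v)-K(Sa,\dots,Sa)|&\le k\int_0^1|K(w,v_\theta,\dots,v_\theta)|\,d\theta\\
&\le k\big(\|B(Sw)\|+\|\Gamma(w)\|\big)\le k\big(t\|S\|^{1/2}[B]+\|\Gamma\|_{2\to F}\big).
\end{align*}
Take the infimum over $B,\Gamma$ and the supremum over $v$. \qed

\section{Proof of Proposition \ref{prop:structure}}\label{sec:structure}

We express $\kappa_k(u,\cdot)$ through a centered vector field that solves a linear equation whose source depends locally on $\Sigma u$. The solution is the time integral of a semigroup. This semigroup contracts exponentially in $L^2$ and grows at most exponentially in a sum-of-squares seminorm. Cutting the integral at a finite time gives the map $B_t$.

In Subsections~\ref{ssec:sos}--\ref{ssec:split}, $Y$ is a random vector whose law $\mu=e^{-V}$ is of type (A). Functions under an expectation are evaluated at $Y$, and $H:=\nabla^2V$. Let $\cH:=L^2(\mu;\R^d)$, let $Qg:=g-\E g$, and let $\cH_0:=Q\cH$. The Jacobian of a vector field $g$ is $Dg:=(\partial_jg_i)_{i,j}$. We call $g$ \emph{regular} if it is centered and continuously differentiable, and both $g$ and $Dg$ are bounded. A \emph{regular family} is a linear map $z\mapsto g_z$ from $\R^d$ to regular fields. For such a family, $[Dg]$ refers to the random matrix $Dg_z(Y)$.

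\subsection{Sum-of-squares inequalities}\label{ssec:sos}

\begin{lemma}\label{lem:sos}
Let $A=A(z)$ be a matrix that is linear in $z$, with bounded random coefficients.
\begin{enumerate}
\item[(a)] If the matrices $U,W$ do not depend on $z$, then $\Phi(UAW)\sos\|U\|^4\|W\|^4\Phi(A)$.
\item[(b)] $\Phi(\E A)\sos\|\E AA^\top\|_F^2\sos\E\Phi(A)$. Consequently $[\,\cdot\,]$ is a seminorm.
\item[(c)] If the vector $g$ is linear in $z$, then $\Phi\big(\sum_ig_i\,\partial_iH(y)\big)\sos L^4|g|_4^4$ for every $y$.
\item[(d)] If $g$ is a regular family, then $\E|g_z|_4^4\sos18L^2\,\E\Phi(Dg_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use that a nonnegative quadratic form, evaluated at a vector of quadratic forms in $z$, is a sum of squares.

(a) The quadratic form $M\mapsto\|U\|^4\|M\|_F^2-\|UMU^\top\|_F^2$ is nonnegative. Evaluating it at $M=AA^\top$ treats the factor $U$. The factor $W$ follows by transposition.

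(b) If $q$ is a random vector of quadratic forms, then $\E|q|^2-|\E q|^2=\E|q-\E q|^2$, so $|\E q|^2\sos\E|q|^2$. With $A'$ an independent copy of $A$, this gives
\[
\Phi(\E A)=\|\E A^\top A'\|_F^2\sos\E\|A^\top A'\|_F^2=\|\E AA^\top\|_F^2\sos\E\Phi(A).
\]
For the triangle inequality, let $M_j>[A_j]$ for $j=1,2$. Apply the last display pointwise to the mixture of $A_1/M_1$ and $A_2/M_2$ with weights proportional to $M_1$ and $M_2$. Taking expectations yields $[A_1+A_2]\le M_1+M_2$.

(c) Put $V_i:=\partial_iH(y)$, a symmetric matrix. By \eqref{eq:amgm} and cyclicity of the trace,
\[
\Phi\Big(\sum_ig_iV_i\Big)=\sum_{i,j,l,m}g_ig_jg_lg_m\Tr(V_iV_jV_lV_m)\sos\sum_ig_i^4\sum_{j,l,m}|\Tr(V_iV_jV_lV_m)|.
\]
Let $\overline V_i$ be the entrywise absolute value of $V_i$, and let $\overline V:=\sum_i\overline V_i$. The row sums of $\overline V$ are at most $L$, so the entries of $\overline V^3$ are at most $L^3$. The entries of $\overline V_i$ sum to at most $L$. The inner sum is therefore at most $\Tr(\overline V_i\overline V^3)\le L^4$.

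(d) Let $\phi$ be a coordinate of $g_z$. The function $\phi^2$ is linear in $z\otimes z$, and the Poincar\'e inequality asserts that a quadratic form on functions is nonnegative. Hence
\[
\Var(\phi^2)\sos4L\,\E\phi^2|\nabla\phi|^2\sos\tfrac12\E\phi^4+8L^2\E|\nabla\phi|^4 .
\]
Since $\E\phi=0$, both $L\E|\nabla\phi|^2\pm\E\phi^2$ are nonnegative quadratic forms in $z$, and their product is a sum of squares. Thus
\[
(\E\phi^2)^2\sos L^2(\E|\nabla\phi|^2)^2\sos L^2\E|\nabla\phi|^4 .
\]
Adding the two displays gives $\E\phi^4\sos18L^2\E|\nabla\phi|^4$. Now sum over the coordinates, noting that the quantities $|\nabla\phi|^2$ are the diagonal entries of $Dg_zDg_z^\top$.
\end{proof}

\subsection{A representation of the cumulants}\label{ssec:HS}

We recall some standard facts; see \cite{BGL,HS}. Let $\cL:=-\Delta+\langle\nabla V,\nabla\rangle$, a nonnegative self-adjoint operator on $L^2(\mu)$ that acts coordinatewise on fields, and let $P_s:=e^{-s\cL}$. Let $Y_s^y$ be the associated Langevin diffusion started at $y$, and let $\Xi_s$ be its Jacobian with respect to $y$. Then $\dot\Xi_s=-H(Y_s^y)\Xi_s$. Therefore $P_s$ preserves regular fields, and for such fields
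\begin{equation}\label{eq:flow}
DP_sg(y)=\E\big[Dg(Y_s^y)\,\Xi_s\big],\qquad\|\Xi_s\|\le e^{Ls},
\end{equation}
where the expectation is over the diffusion.

Since $H$ is bounded, $\cL+H$ is self-adjoint on $\cH$, and $\nabla P_s\phi=e^{-s(\cL+H)}\nabla\phi$ for $\phi$ in the Sobolev space $W^{1,2}(\mu)$. Let $\cG:=\{\nabla\phi:\phi\in W^{1,2}(\mu)\}$. This space contains the constant fields, and it is closed by the Poincar\'e inequality. It is invariant under $e^{-s(\cL+H)}$, so it reduces $\cL+H$. The spectral theorem gives $\|\nabla P_s\phi\|_{\cH}\le e^{-s/L}\|\nabla\phi\|_{\cH}$, and hence
\begin{equation}\label{eq:gap}
\cL+H\succeq L^{-1}\quad\text{on }\cG .
\end{equation}
For $u\in\R^d$, let $\zeta_u\in\cG$ solve $(\cL+H)\zeta_u=u$. The Helffer--Sj\"ostrand formula states that
\begin{equation}\label{eq:HS}
\Cov(\langle u,Y\rangle,\phi)=\E\langle\zeta_u,\nabla\phi\rangle\qquad\text{for all }\phi\in W^{1,2}(\mu).
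\end{equation}
Taking $\phi$ linear shows that $\E\zeta_u=\Cov(Y)u$.

\begin{lemma}\label{lem:cumulant}
For $k\ge3$ there is a linear map $\cM:\cH_0\to\R^{d\times d^{k-2}}$ such that the $k$th cumulant of $Y$ satisfies
\[
\kappa_k^Y(u,v,\dots,v)=v^\top\cM(Q\zeta_u)\,v^{\otimes(k-2)}.
\]
Moreover, $\|\cM g\|_F\lesssim\|g\|_{\cH}$ for all $g\in\cH_0$, and $[\cM g]\lesssim[Dg]$ for every regular family $g$.
\end{lemma}

\begin{proof}
The function $\Lambda(v):=\log\E e^{\langle v,Y\rangle}$ is finite near the origin. Define the Appell polynomials $A_j(y)$, with values in symmetric tensors of order $j$, by
\[
e^{\langle v,y\rangle-\Lambda(v)}=\sum_{j\ge0}\frac1{j!}\langle A_j(y),v^{\otimes j}\rangle .
\]
For $j\ge1$ we have $\E A_j=0$, and $\partial_i\langle A_j,K\rangle=j\langle A_{j-1},K(e_i,\cdot)\rangle$ for symmetric $K$. The Poincar\'e inequality and induction give $\E\langle A_j,K\rangle^2\le(j!)^2L^j\|K\|_F^2$. By duality,
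\begin{equation}\label{eq:appell}
\|\E[\phi A_j]\|_F\le j!\,L^{j/2}(\Var\phi)^{1/2}\qquad\text{for }\phi\in L^2(\mu),\ j\ge1 .
\end{equation}
The covariance of $\langle u,Y\rangle$ and $e^{\langle v,Y\rangle-\Lambda(v)}$ is $\langle u,\nabla\Lambda(v)-\nabla\Lambda(0)\rangle$. Comparing the terms of degree $k-1$ in $v$, and then using \eqref{eq:HS}, we obtain
\[
\kappa_k^Y(u,v,\dots,v)=\Cov\big(\langle u,Y\rangle,\langle A_{k-1},v^{\otimes(k-1)}\rangle\big)=(k-1)\,\E\big[\langle\zeta_u,v\rangle\langle A_{k-2},v^{\otimes(k-2)}\rangle\big].
\]
Since $\E A_{k-2}=0$, we may replace $\zeta_u$ by $Q\zeta_u$. The representation thus holds with $\cM g:=(k-1)\E[gA_{k-2}^\top]$, where $A_{k-2}$ is viewed as a vector. The Frobenius bound is \eqref{eq:appell} applied to each row.

By \eqref{eq:appell} and the Poincar\'e inequality, $\nabla\phi\mapsto(k-1)\E[\phi A_{k-2}]$ is a linear map on $\cG$ of norm at most $C$. It sends the gradient of the $i$th coordinate of $g_z$ to the $i$th row of $\cM g_z$. As $z$ and $i$ vary, these gradients span a finite-dimensional subspace of $\cG$. Let $F(z)$ be the matrix whose rows are their coordinates in an orthonormal basis of that subspace. Then $\cM g_z=F(z)W$ with $\|W\|\le C$, and $F(z)F(z)^\top=\E[Dg_zDg_z^\top]$. Lemma~\ref{lem:sos}(a) and (b) give $\Phi(\cM g_z)\sos C^4\,\E\Phi(Dg_z)$.
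\end{proof}

\subsection{Splitting the centered field}\label{ssec:split}

Let $\cG_0:=\cG\cap\cH_0$. The operator $\cR$ in the next lemma is needed only for Ising models.

\begin{lemma}\label{lem:split}
Let $a>0$. Let $\cR$ be a bounded, self-adjoint, nonnegative operator on $\cH_0$ whose range consists of regular fields in $\cG_0$, and suppose that $[D\cR g]\le a[Dg]$ for every regular family $g$. Let $f$ be a regular family in $\cG_0$ with $[Df]\le a$ and $\|f_z\|_{\cH}\le a|z|$. Then the equation
\begin{equation}\label{eq:xi}
(\cL+QH+\cR)\,\xi_z=f_z
\end{equation}
has a unique solution in $\cG_0$, and $\|\xi_z\|_{\cH}\le aL|z|$. Moreover, with $b:=2L+3L^{3/2}+a$, for each $s\ge0$ there is a regular family $g$ such that
\[
[Dg]\le e^{bs},\qquad\|\xi_z-g_z\|_{\cH}\le2aLe^{-s/L}|z|\quad\text{for all }z .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: decay in $L^2$.} Let $\cA:=\cL+QHQ+\cR Q$, a self-adjoint operator on $\cH$ that commutes with $Q$. On $\cH_0$ it is the operator in \eqref{eq:xi}. The difference $\cA-(\cL+H)$ is the bounded self-adjoint operator
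\[
g\longmapsto-H\,\E g-\E[HQg]+\cR Qg .
\]
Its range lies in $\cG$, because $Hw=\nabla\langle\nabla V,w\rangle$ for every constant vector $w$. It therefore commutes with the orthogonal projection onto $\cG$. It follows that $\cG$, and hence $\cG_0$, reduces $\cA$. For $g\in\cG_0$ in the domain of $\cL$, \eqref{eq:gap} gives
\[
\langle g,\cA g\rangle_{\cH}=\langle g,(\cL+H)g\rangle_{\cH}+\langle g,\cR g\rangle_{\cH}\ge L^{-1}\|g\|_{\cH}^2 .
\]
Thus \eqref{eq:xi} has the unique solution
\begin{equation}\label{eq:integral}
\xi_z=\int_0^\infty e^{-\theta\cA}f_z\,d\theta,\qquad\text{where}\quad\|e^{-\theta\cA}f_z\|_{\cH}\le ae^{-\theta/L}|z| .
\end{equation}

\textit{Step 2: growth of the seminorm.} For $\delta\ge0$ with $\delta\sup_y\|H(y)\|\le1$, define $\cK_\delta:=P_\delta(I-\delta QH-\delta\cR)$ on $\cH_0$. This operator preserves regular families. Since $Q$ does not affect derivatives,
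\[
D(I-\delta QH-\delta\cR)g=(I-\delta H)Dg-\delta\sum_ig_i\,\partial_iH-\delta D\cR g .
\]
The eigenvalues of $I-\delta H$ lie in $[0,1+\delta L]$. By Lemma~\ref{lem:sos}(a), the first term has seminorm at most $(1+\delta L)[Dg]$. By parts (c) and (d), the second has seminorm at most $\delta L(18L^2)^{1/4}[Dg]\le3\delta L^{3/2}[Dg]$. The third has seminorm at most $\delta a[Dg]$.

Next, \eqref{eq:flow} and parts (a) and (b) give $\Phi(DP_\delta g_z(y))\sos e^{4L\delta}\,\E\Phi(Dg_z(Y_\delta^y))$ for every $y$. Integrating against the invariant measure $\mu$ yields $[DP_\delta g]\le e^{L\delta}[Dg]$. Altogether,
\begin{equation}\label{eq:step}
[D\cK_\delta g]\le e^{b\delta}[Dg].
\end{equation}

\textit{Step 3: truncation.} The operator $QH+\cR$ is bounded on $\cH_0$, so the Lie--Trotter formula shows that $\cK_{\theta/n}^n\to e^{-\theta\cA}$ strongly as $n\to\infty$. Put $\theta_j:=js/m$ and
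\[
g_z:=\frac sm\sum_{j=0}^{m-1}\cK_{\theta_j/n}^nf_z .
\]
For large $n$, \eqref{eq:step} gives
\[
[Dg]\le\frac{as}m\sum_{j=0}^{m-1}e^{b\theta_j}\le a\int_0^se^{b\theta}\,d\theta\le e^{bs}.
\]
As $n\to\infty$ and then $m\to\infty$, the field $g_z$ converges in $\cH$ to $\int_0^se^{-\theta\cA}f_z\,d\theta$. The convergence is uniform over $|z|\le1$, because $z$ ranges over a finite-dimensional space. Choose $m$ and $n$ so that the error is at most $aLe^{-s/L}|z|$. The part of the integral in \eqref{eq:integral} over $[s,\infty)$ obeys the same bound.
\end{proof}

\subsection{Densities}\label{ssec:A}

Let $X$ be of type (A), and take $Y=X$. Fix $u$ and put $z:=\Sigma u=\E\zeta_u$. Applying $Q$ to the equation $(\cL+H)(Q\zeta_u+z)=u$ gives
\[
(\cL+QH)\,Q\zeta_u=f_z,\qquad f_z:=-Q(Hz).
\]
The family $f$ is regular and lies in $\cG_0$, and $Df_z=-\sum_iz_i\partial_iH$. Lemma~\ref{lem:sos}(c) gives $[Df]\le L$. By the Cauchy--Schwarz inequality,
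\[
\|Df_z\|_F^2\le\sum_{j,l}\Big(\sum_i|\partial_{ijl}V|\Big)\Big(\sum_i|\partial_{ijl}V|\,z_i^2\Big)\le L^2|z|^2 ,
\]
and so the Poincar\'e inequality yields $\|f_z\|_{\cH}\le L^{3/2}|z|$. Lemma~\ref{lem:split} therefore applies with $\cR=0$ and $a=L^{3/2}$, and by uniqueness $Q\zeta_u=\xi_{\Sigma u}$.

Given $t\in(0,1]$, choose $s$ with $e^{-(b+1/L)s}=t$. Then
\[
te^{bs}=e^{-s/L}=t^\alpha,\qquad\alpha:=\frac1{1+bL}.
\]
Let $g$ be the family provided by Lemma~\ref{lem:split}. By Lemma~\ref{lem:cumulant}, the maps $B(z):=\cM\xi_z$ and $B_t(z):=\cM g_z$ have all the properties stated in Proposition~\ref{prop:structure}.

\subsection{Ising models}\label{ssec:B}

Let $X$ be of type (B). Adding $(L+1)I$ to $J$ does not change the law of $X$, and it increases the $\psi_2$ bound by at most $C$. We may thus assume that $I\preceq J\preceq(2L+1)I$. With $G$ an independent standard Gaussian vector, let
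\begin{equation}\label{eq:HStransform}
Y:=JX+J^{1/2}G .
\end{equation}

\begin{lemma}\label{lem:transform}
The law of $Y$ is of type (A), with a parameter $L'$ that depends only on $L$. The Hessian of its potential is $H=J^{-1}-\Psi$, where $\Psi(y):=\diag(\psi_i(y_i))$ and $\psi_i(s):=\cosh^{-2}(s+h_i)$.
\end{lemma}

\begin{proof}
The joint density of $(X,Y)$ is proportional to $\exp(-\frac12y^\top J^{-1}y+\langle x,y+h\rangle)$. Summing over $x$ gives $V(y)=\frac12y^\top J^{-1}y-\sum_i\log\cosh(y_i+h_i)$, up to a constant. Since $0<\psi_i\le1$ and $|\psi_i'|\le2\psi_i$, only the Poincar\'e inequality remains to be checked.

Given $\phi$, let $F(x):=\E[\phi(Y)\mid X=x]$. For fixed $x$, put $a_i:=-2x_iJ^{1/2}e_i$ and $\rho_i:=\exp(\langle a_i,G\rangle-|a_i|^2/2)$. Flipping $x_i$ amounts to shifting $G$ by $a_i$, so
\[
F(x^{(i)})-F(x)=\Cov\big(\phi(Jx+J^{1/2}G),\rho_i\big).
\]
We have $\Cov(\rho_i,\rho_j)=e^{\langle a_i,a_j\rangle}-1$. The Gram matrix of the $a_i$ has norm $4\|J\|$, and the operator norm is submultiplicative under entrywise products. Hence the covariance matrix of $(\rho_i)$ has norm at most $e^{4\|J\|}$, and
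\[
\sum_i\big(F(x^{(i)})-F(x)\big)^2\le e^{4\|J\|}\Var(\phi(Y)\mid X=x).
\]
The law of total variance and the Poincar\'e inequalities for $X$ and $G$ now give
\[
\Var\phi(Y)\le\big(1+Le^{4\|J\|}\big)\,\E\Var(\phi(Y)\mid X)\le\big(1+Le^{4\|J\|}\big)\|J\|\,\E|\nabla\phi(Y)|^2 .\qedhere
\]
\end{proof}

Applying Subsection~\ref{ssec:A} to $Y$ would give a representation in terms of $\Cov(Y)=J\Sigma J+J$, which involves the unknown matrix $J$. We use the operator $\cR$ to obtain a representation in terms of $\Sigma$.

Fix $u$ and put $\zeta:=\zeta_{J^{-1}u}$, $\xi:=Q\zeta$ and $w:=\E\zeta=J\Sigma u+u$. Taking the expectation of $(\cL+J^{-1}-\Psi)\zeta=J^{-1}u$ gives $\E[\Psi\zeta]=J^{-1}(w-u)=\Sigma u$. With $\overline\Psi:=\E\Psi$, this reads
\[
w=\overline\Psi^{-1}\big(\Sigma u-\E[\Psi\xi]\big).
\]
Applying $Q$ to the same equation gives $(\cL+QH)\xi=(\Psi-\overline\Psi)w$. Substituting for $w$, we find
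\begin{equation}\label{eq:isingxi}
(\cL+QH+\cR)\,\xi=f_{\Sigma u},\qquad f_z:=(\Psi-\overline\Psi)\overline\Psi^{-1}z,\qquad\cR g:=f_{\E[\Psi g]} .
\end{equation}

We check the hypotheses of Lemma~\ref{lem:split}. Each $f_z$ is regular. It is also a gradient, because its $i$th coordinate depends only on $y_i$. For $g,g'\in\cH_0$,
\[
\langle g',\cR g\rangle_{\cH}=\E[\Psi g']^\top\,\overline\Psi^{-1}\,\E[\Psi g],
\]
so $\cR$ is bounded, self-adjoint and nonnegative. The function $\log\psi_i$ is $2$-Lipschitz, so $\psi_i(Y_i)/\psi_i(\E Y_i)$ lies between $e^{-2|Y_i-\E Y_i|}$ and $e^{2|Y_i-\E Y_i|}$. Since $\|Y_i-\E Y_i\|_{\psi_2}\lesssim1$, it follows that
\[
\E\psi_i^4\lesssim(\E\psi_i)^4,
\]
uniformly in the external field. This gives $\|f_z\|_{\cH}\lesssim|z|$. The matrix $Df_z$ is diagonal, so it also gives
\[
\E\Phi(Df_z)=\sum_i\frac{\E(\psi_i')^4}{(\E\psi_i)^4}\,z_i^4\sos C|z|_4^4 .
\]
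Finally, for a regular family $g$, the last display, the bound $\psi_i\le1$ and Lemma~\ref{lem:sos}(b) and (d) yield
\[
\E\Phi(D\cR g_z)\sos C\big|\E[\Psi g_z]\big|_4^4\sos C\,\E|g_z|_4^4\sos C'\,\E\Phi(Dg_z).
\]

Lemma~\ref{lem:split} thus applies with $L'$ in place of $L$ and with $a$ depending only on $L$. By \eqref{eq:isingxi} and uniqueness, $\xi=\xi_{\Sigma u}$. An independent Gaussian summand does not affect cumulants of order $k\ge3$, so $\kappa_k=\kappa_k^Y[J^{-1}]$. By Lemma~\ref{lem:cumulant}, the required representation holds with
\[
B(z):=J^{-1}\cM(\xi_z)\,(J^{-1})^{\otimes(k-2)} .
\]
Choose $s$ and $g$ as in Subsection~\ref{ssec:A}, and define $B_t$ by the same formula with $g_z$ in place of $\xi_z$. Since $\|J^{-1}\|\le1$, the bounds in Proposition~\ref{prop:structure} follow from Lemmas~\ref{lem:sos}(a), \ref{lem:cumulant} and \ref{lem:split}. \qed

\section{Entrywise bound for sample cumulant tensors}\label{sec:max}

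\begin{proposition}\label{prop:max}
Let the law of $X$ belong to $\cP_L$, let $N\ge r$, and let $S$ be a deterministic symmetric matrix with $\|S\|\le4L+1$. With probability at least $1-C/N$,
\[
\max_{3\le k\le p}\big\|(\overline\kappa_k-\kappa_k)[S]\big\|_{\max}\le N^{-1/4}.
\]
\end{proposition}

\begin{proof}
Let $Z:=S(X-\E X)$, with coordinates $Z_1,\dots,Z_d$. We first show that for each even $q\ge2$, with constants that also depend on $q$,
\begin{equation}\label{eq:moments}
\max_i\E Z_i^q\lesssim1,\qquad\sum_i\E Z_i^q\lesssim r,\qquad\E|Z|^q\lesssim r^{q/2}.
\end{equation}
In case (A), let $\phi$ be a $C$-Lipschitz function of $X$. The Poincar\'e and Cauchy--Schwarz inequalities give
\[
\E\phi^{2m}\le(\E\phi^m)^2+Cm^2\,\E\phi^{2m-2}\le(\E\phi^2+Cm^2)\,\E\phi^{2m-2}.
\]
Iterate this bound with $\phi=Z_i$ and with $\phi=|Z|$. Since $\E Z_i^2\lesssim1$ and $\E|Z|^2\lesssim r$, we obtain $\E Z_i^q\lesssim\E Z_i^2$ and then \eqref{eq:moments}. In case (B), the same argument applies to $SJ^{-1}(Y-\E Y)$ by Lemma~\ref{lem:transform}, with $r=d$. The vector $Z$ is the conditional expectation of this vector given $X$, so \eqref{eq:moments} follows from Jensen's inequality.

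Cumulants of order at least two are invariant under translations. Hence $\kappa_k[S]$ and $\overline\kappa_k[S]$ are the population and empirical cumulants of $Z$. Each of their entries is a fixed polynomial in the corresponding moments of order at most $p$, and the population moments are bounded by \eqref{eq:moments}. It therefore suffices to show that all these empirical moments are within $c_1N^{-1/4}$ of their means, for a small constant $c_1$.

Take $q:=4p+8$. For $1\le j\le p$ and $\ell\in\{1,\dots,d\}^j$, write $Z^\ell:=Z_{\ell_1}\cdots Z_{\ell_j}$. Then
\[
\sum_\ell\E(Z^\ell)^q=\E|Z|_q^{qj}\le\E\big[|Z|^{2j}|Z|_\infty^{(q-2)j}\big]\le\big(\E|Z|^{4j}\big)^{1/2}\Big(\sum_i\E Z_i^{2(q-2)j}\Big)^{1/2}\lesssim r^{j+1/2}\le N^{p+1}.
\]
By the Marcinkiewicz--Zygmund inequality, the deviation of the empirical mean of $Z^\ell$ from its expectation has $q$th moment at most $CN^{-q/2}\E(Z^\ell)^q$. Markov's inequality and a union bound over $j$ and $\ell$ bound the failure probability by $CN^{q/4}N^{-q/2}N^{p+1}=C/N$.
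\end{proof}

\end{document}
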